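\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newdefinition{note}{Note}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\linh}{span}

\begin{document}

\begin{frontmatter}

\title{Minimizing discrete convic functions in fixed dimension: the base of the exponential exceeds 3 and is at most 4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It was shown in \cite{VGZC} that $2^{O(n^2\log n)}\log\rho$ comparisons suffice to minimize a discrete convic function on the integer points of an $n$-dimensional ball of radius $\rho$. The known lower bound is $3^{n-1}\log(2\rho-1)$. We improve both bounds. We give an algorithm that makes $O(n^{10}4^n\log\rho)+C(n)$ comparisons, where $C(n)$ does not depend on $\rho$. We prove that, for an absolute constant $\delta>0$, all large $n$ and all $\rho\ge n$, even a randomized algorithm needs $(3+\delta)^n\log\rho$ comparisons. If the oracle also accepts half-integer points, the base of the exponential in the coefficient of $\log\rho$ is exactly $2$, and no finer grid lowers it.
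\end{abstract}

\end{frontmatter}

\section{Introduction}

The oracle complexity of convex integer minimization is well understood for oracles that return separating hyperplanes. In an $n$-dimensional ball of radius $\rho$ it equals $2^n\log\rho$ up to a factor polynomial in $n$ \cite{BO,BJKM}. Here $2^n$ is the Helly number of the integer lattice \cite{Doignon}. Weaker oracles that accept fractional points are studied in \cite{JOGO,GM,Kerger}.

Much less is known when the function exists only at integer points and the oracle can only compare two of its values. Discrete convic functions were introduced for this setting in \cite{JOGO}, under the name discrete conic. They include the restrictions of convex and strictly quasiconvex functions to the lattice. The same paper gives the lower bound $3^{n-1}\log(2\rho-1)$. Veselov, Gribanov, Zolotykh and Chirkov \cite{VGZC} found the first algorithm that is polynomial in every fixed dimension. It makes $2^{O(n^2\log n)}\log\rho$ calls to the oracle, and it has recently served as a subroutine in \cite{AH,JOS,JOW}. The faster integer programming algorithms of \cite{RR,SE} work with a separation oracle or with explicit constraints, neither of which is available here.

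Thus for fixed $n$ the complexity has order $\log\rho$, and the question is how the coefficient of $\log\rho$ grows with $n$. The natural guess is $3^n$. Indeed, for any linear order induced by a discrete convic function, at most $3^n$ points can be turned into the minimum by changing a single value (Note~\ref{note_three}).

In this paper we show that the guess is false, and that the truth is not far from it. Let $\varphi_q(n,\rho)$ be the number of comparisons needed to find an integer minimum point when the function is given on the grid $\frac1q\ZZ^n$ inside the ball. The problem of \cite{VGZC} is the case $q=1$. For large $n$ and $\rho\ge n$ we prove that
$$
(3+\delta)^n\log\rho\;\le\;\varphi_1(n,\rho)\;\le\;O(n^{10}4^n\log\rho)+2^{2^{O(n)}},
$$
where $\delta>0$ is an absolute constant. For every fixed $q\ge2$ we prove that
$$
\Omega(2^n\log\rho)\;\le\;\varphi_q(n,\rho)\;\le\;O(n^{10}2^n\log\rho)+2^{2^{O(n)}}.
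$$
So, as $\rho\to\infty$, comparisons at half-integer points are as good as separating hyperplanes, up to a polynomial factor. We do not determine the exact base for $q=1$, and our $\delta$ is extremely small. Only calls to the oracle are counted.

The algorithm in \cite{VGZC} treats the slices of a flat ellipsoid one at a time. Ours keeps the convex hull of all remaining candidates. Its integer points lie in at most $2^n$ faces that have an integer point in their relative interior. Within such a face, searching $O(n^2)$ slices either shrinks all the slices at once or removes one of them, and the number of removals is bounded independently of $\rho$.

For the lower bound we build an order with more than $3^n$ possible minima. Each of them is accompanied by a few tied points, which must be reordered when it becomes the minimum. A random subset of a power of this construction has the property that each tie concerns at most four possible minima.

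Section~\ref{sec_def} contains the definitions. Section~\ref{sec_loc} describes the search in one slice, and Section~\ref{sec_alg} gives the algorithm. Sections~\ref{sec_block} and~\ref{sec_lower}, which depend only on Section~\ref{sec_def}, contain the lower bounds.

\section{Definitions and notation}\label{sec_def}

Logarithms are binary, and $B_\rho$ is the Euclidean ball of radius $\rho$ about the origin. The interior of a face always means its relative interior. A subset of a lattice is {\em discrete convex} if it contains all lattice points of its convex hull. A function $f$ on a discrete set $D$ is {\em discrete convic} \cite{JOGO,VGZC} if $f(z)\ge f(y)$ whenever $y,z\in D$ and
$$
z\in y+\cone\{y-x:~x\in D,~f(x)\le f(y)\}.
$$
The comparison oracle tells whether $f(x)\le f(y)$.

Let $\preceq$ be a total preorder on $D$ in which every point has finitely many predecessors. Its equivalence classes are called {\em cells}. Put
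$$
T(y)=\conv\{x\in D:~x\preceq y\}.
$$
The preorder is {\em pointed} if every $y\in D$ is a vertex of $T(y)$. The lexicographic order is pointed, and so is any refinement of a pointed preorder.

\begin{lemma}\label{lem_pointed}
A function that induces a pointed preorder is discrete convic. Conversely, breaking the ties of a discrete convic function lexicographically gives a pointed linear order.
\end{lemma}

\begin{proof}
If $z\prec y$ lies in the above cone, then $y$ is a convex combination of points of $T(y)$ with a positive coefficient at $z$. So $y$ is not a vertex.

Conversely, let $y$ be a positive convex combination of points $x_i\prec y$. Each $x_i$ lies in the cone at $y$, hence $f(x_i)=f(y)$. Then all $x_i$ are lexicographically smaller than $y$, which is impossible.
\qed
\end{proof}

Let $z$ be any point of the space. A point $y\in D\setminus\{z\}$ is a {\em guard} of $z$ if there is a {\em relation}
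\begin{equation}\label{rel}
y-z=\sum_i\alpha_i(x_i-y),\qquad \alpha_i>0,\quad x_i\preceq y,\quad x_i\ne y.
\end{equation}
The point $z$ is {\em safe} if in every such relation all $x_i$ belong to the cell of $y$.

\begin{lemma}\label{lem_rules}
Let $Q$ be a polytope.
\begin{enumerate}
\item[\rm1)] {\rm(Distance rule.)} To a pointed preorder on $D\cap Q$ append the other points of $D$ by increasing distance from $Q$, breaking ties lexicographically. The result is pointed, and no appended point guards a point of $Q$.

\item[\rm2)] {\rm(Face rule.)} Let $\pi$ be an affine map with $\pi(D)\subseteq Q$. Group the points $y\in D$ by the face of $Q$ whose interior contains $\pi(y)$. List the groups by non-increasing dimension of the face, and give each group a pointed preorder. The result is pointed. If $\pi(z)\in Q$, then in every relation~\eqref{rel} the points $y$ and $x_i$ lie in one group, and the face of this group contains $\pi(z)$.

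\item[\rm3)] If $z\in D$ has no guards in a pointed preorder, then moving $z$ to the first place gives a pointed preorder.
\end{enumerate}
\end{lemma}

\begin{proof}
A relation writes $y$ as a positive convex combination of $z$ and the $x_i$. A failure of pointedness is such a combination without $z$.

1) Let $y\notin Q$. The distance from $Q$ is convex, so all points of the combination are at the same distance as $y$. This excludes $z\in Q$, and the lexicographic order excludes a combination without $z$.

2) The images of all points of the combination lie in the face whose interior contains $\pi(y)$. The groups of its proper faces come after $y$.

3) A new failure of pointedness would involve $z$, and so would be a relation.
\qed
\end{proof}

\section{The localization procedure}\label{sec_loc}

In this section $\preceq$ is a pointed linear order on $\frac1q\ZZ^n$. Let $A$ be an affine subspace of dimension $d\ge1$, and let $\Gamma\subseteq A\cap\frac1q\ZZ^n$. We call $\Gamma$ {\em $\eta$-dense} for an ellipsoid $E\subset A$ if every point of $A$ is within distance $\eta$ of $\Gamma$ in the norm defined by $E$. Put $\theta=1/(16n^2)$, and let $\theta E$ denote $E$ contracted about its center.

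The next lemma is the pyramid construction of Nemirovsky and Yudin \cite{NY}, with the points rounded to $\Gamma$; see also \cite{Protasov,JOGO}.

\begin{lemma}\label{lem_cut}
Let $\Gamma$ be $\theta^4$-dense for $E$. With $O(n^6)$ comparisons one can find $y\in\Gamma$ and an ellipsoid $E'\subset A$ such that
$$
\theta E\subseteq T(y),\qquad T(y)\cap E\subseteq E',\qquad \vol E'\le e^{-1/(20n)}\vol E,
$$
and $E'$ contains a translate of $\frac12E$.
\end{lemma}

\begin{proof}
Choose coordinates in $A$ in which $E$ is the unit ball. Round the points $\pm e_i/(8n)$ to $\Gamma$, and let $y$ be the largest of them. Then $\theta E\subseteq T(y)$ and $\|y\|\le1/(4n)$. In what follows $y$ only increases in the order. As it is a vertex of $T(y)$, we always have $\|y\|\ge\theta$.

Complete $u=y/\|y\|$ to an orthonormal basis $u,b_1,\dots,b_{d-1}$. Consider the vertices of a cross-polytope,
$$
(1-\theta^2)y\pm\theta\|y\|b_i,\qquad (1-\theta^2)y\pm\tfrac12\theta^2y .
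$$
Their norms are at most $(1-\theta^2/3)\|y\|$. Round them to $\Gamma$, which moves each by at most $\theta^3\|y\|$. The rounded points have norms at most $(1-\theta^2/4)\|y\|$. Their convex hull contains the disc orthogonal to $u$ with center $(1-\theta^2)y$ and radius $\theta\|y\|/(2n)$. If one of them is larger than $y$, take it as the new $y$ and repeat. This happens $O(n^4\log2n)$ times.

At the end the disc lies in $T(y)$. Suppose that $x\in T(y)\cap E$ and $u^\top(x-y)\ge2n\theta$. Then the ray from $x$ through $y$ meets the disc beyond $y$, so $y$ is not a vertex of $T(y)$. Hence $u^\top x\le1/(2d)$ on $T(y)\cap E$. This part of the ball lies in an ellipsoid of volume at most $e^{-1/(20d)}\vol E$, by the shallow cut estimate \cite[Section~3.3]{GLS}. It contains a half of the ball, and so a ball of radius $1/2$.
\qed
\end{proof}

\begin{lemma}\label{lem_loc}
Let $L\ge1$ be an integer, and let $\Gamma$ be $\theta^42^{-14nL}$-dense for $E$. With $O(n^7L)$ comparisons one can find $y\in\Gamma$ and ellipsoids $E^-,E^+\subset A$ such that
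\begin{gather*}
E^-\subseteq T(y),\qquad T(y)\cap E\subseteq E^+,\\
\vol E^-\ge\theta^n2^{-L}\vol E,\qquad \vol E^+\le2^{-L}\vol E,
\end{gather*}
and $\Gamma$ is $\theta^4$-dense for $E^+$.
\end{lemma}

\begin{proof}
Iterate Lemma~\ref{lem_cut} until the volume is at most $2^{-L}\vol E$. This takes at most $14nL$ steps, so $\Gamma$ stays $\theta^4$-dense. Let $E^+$ be the last ellipsoid and $y$ the least of the points found. If $y$ was found for the ellipsoid $E_j$, put $E^-=\theta E_j$.
\qed
\end{proof}

\section{The algorithm}\label{sec_alg}

Fix $q\ge2$. Let $K$ be a compact convex set containing an integer point, and let $f$ be discrete convic on $K\cap\frac1q\ZZ^n$. We use the linear order of Lemma~\ref{lem_pointed}, in which a comparison costs two calls to the oracle. Denote by $x^*$ the least integer point of $K$.

Call a face of an integer polytope {\em principal} if it is maximal among the faces having an interior integer point. The following is the parity argument behind Doignon's theorem \cite{Doignon}.

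\begin{lemma}\label{lem_faces}
An integer polytope has at most $2^n$ principal faces, and they cover its integer points.
\end{lemma}

\begin{proof}
Every integer point is interior to some face, so it lies in a principal face. Suppose that two principal faces have interior integer points congruent modulo $2$. Their midpoint is an integer point interior to a face containing both faces. Hence the two faces coincide.
\qed
\end{proof}

We use a theorem of Pikhurko \cite{Pikhurko}. If an integer polytope $F$ of dimension $k$ has an interior integer point, then it has one, $x$, such that
$x-F\subseteq8k\cdot15^{2^{2k+1}}(F-x)$. Thus, with $\kappa=1+8n\cdot15^{2^{2n+1}}$, every principal face $F$ has an integer point $x$ satisfying
\begin{equation}\label{deep}
x+\kappa^{-1}M\subseteq F,\qquad\text{where } M=F-F.
\end{equation}

Below, $C_1,C_2,C_3$ denote numbers of size $(\kappa nq)^{O(n)}$ that depend only on $n$ and $q$. We choose an integer $L=O(n\log(\kappa nq))=2^{O(n)}$ with a sufficiently large implied constant, and put
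$$
w=n\theta^{-4}2^{28nL},\qquad W(F)=\linh\bigl(\ZZ^n\cap w^{-1}M\bigr).
$$
A {\em slice} of $F$ is a set $F\cap(z+W(F))$ with $z\in F\cap\ZZ^n$. Integer points of different slices are more than $1/w$ apart in the norm defined by $M$. So $F$ has at most $(2w+1)^n$ slices.

\begin{lemma}\label{lem_step}
Let $F\subseteq K$ be an integer polytope with an interior integer point, and let $W=W(F)\ne\{0\}$. With $O(n^9L)$ comparisons one can find a convex set $G\subseteq F$ such that $x^*\notin F\setminus G$ and one of the following holds:
\begin{enumerate}
\item[\rm1)] $G$ is disjoint from some slice of $F$;
\item[\rm2)] $|G\cap\ZZ^n|\le2^{-L/2}|F\cap\ZZ^n|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict the order to $F$ and extend it to $\frac1q\ZZ^n$ by the distance rule. Then the oracle is called only at points of $F$. Normalize the volume in $W$ so that the lattice $W\cap\ZZ^n$ has determinant $1$. By John's theorem there is an ellipsoid $E\subset W$ centered at $0$ with $M\cap W\subseteq E\subseteq n(M\cap W)$. The lattice $W\cap\ZZ^n$ is $(n/w)$-dense for $E$, and $F\cap(b+W)\subseteq b+E$ for every $b\in F$.

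Let $\pi$ be the projection along $W$, and take $x$ from \eqref{deep}. There are $s=O(n^2)$ integer points $z_1,\dots,z_s\in F$ that project to vertices of $\pi(F)$ and satisfy
\begin{equation}\label{surround}
\pi(x)+(n\kappa)^{-1}\pi(M)\subseteq\conv\{\pi(z_1),\dots,\pi(z_s)\}.
\end{equation}
To obtain them, inscribe a centered cross-polytope of maximum volume in $\pi(x)+\kappa^{-1}\pi(M)$, and apply Carath\'eodory's theorem in $\pi(F)$ to each of its vertices. If $\pi(F)$ is a point, take $z_1=x$. Put $b_i=x+(z_i-x)/q$.

Apply Lemma~\ref{lem_loc} to $x+E$ and $\Gamma=x+(W\cap\ZZ^n)$ with parameter $L$, obtaining $y,E^-,E^+$. For each $i$, apply it to $b_i+E$ and $\Gamma=b_i+(W\cap\ZZ^n)$ with parameter $2L$, obtaining $y_i$ and $E_i^+$.

We have $y\in F$. Otherwise $T(y)\supseteq F$, and $E^+$ would contain $x+(n\kappa)^{-1}E$, whose volume is too large. Hence $T(y)\subseteq F$. Since $y$ is an integer point, $x^*\in F$ implies $x^*\in T(y)$.

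Suppose first that $y\prec y_i$ for some $i$. If $x^*\in F\cap(z_i+W)$, then
$$
\bigl\{\tfrac1qx^*+\bigl(1-\tfrac1q\bigr)v:~v\in E^-\bigr\}\subseteq T(y)\cap(b_i+W)\subseteq E_i^+ .
$$
This gives $(\theta/2)^n2^{-L}\le2^{-2L}$, contrary to the choice of $L$. So we may take $G=F\setminus(z_i+W)$. This set is convex because $\pi(z_i)$ is a vertex of $\pi(F)$.

Suppose now that $y_i\preceq y$ for all $i$. Put $P=\conv\{y_1,\dots,y_s\}\subseteq T(y)$ and $\gamma=nq\kappa$. By \eqref{surround}, for each $a\in T(y)$ there is $p\in P$, depending only on $\pi(a)$, with $\pi(p-x)=-\pi(a-x)/\gamma$. Then
\begin{equation}\label{reflect}
\frac{a+\gamma p}{1+\gamma}\in T(y)\cap(x+W)\subseteq E^+ .
\end{equation}
Consequently $T(y)$ lies in the convex set
$$
G=F\cap\{(1+\gamma)v-\gamma p:~v\in E^+,~p\in P\}.
$$
Apply \eqref{reflect} to two points of $P$ with the same projection. This gives $(P-P)\cap W\subseteq(1+\gamma)(E^+-E^+)$, and therefore
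$$
(G-G)\cap W\subseteq(1+\gamma)^2(E^+-E^+).
$$

If a lattice of determinant $1$ is $\frac12$-dense for an ellipsoid, then the number of its points in the ellipsoid equals the volume up to a factor $2^n$, as one sees from the Voronoi cells. So each slice contains at most $C_12^{-L}\vol E$ integer points of $G$.

Let $\nu$ be the number of slices, and choose an integer point $z$ in each. The sets $z+E$ are disjoint and lie in $x+(n+1)M$. The latter set is covered by $C_2$ translates of $(2\kappa)^{-1}M$. Each translate has at most $|\kappa^{-1}M\cap\ZZ^n|\le|F\cap\ZZ^n|$ integer points. Thus $\nu2^{-n}\vol E\le C_2|F\cap\ZZ^n|$, and
$$
|G\cap\ZZ^n|\le C_32^{-L}|F\cap\ZZ^n|\le2^{-L/2}|F\cap\ZZ^n|.
$$
\qed
\end{proof}

The algorithm starts with $X=K\cap\ZZ^n$. While $|X|>2^L(2w+1)^n$, it performs the following {\em phase}.
\begin{enumerate}
\item[1)] For every principal face $F$ of $\conv X$ with $W(F)\ne\{0\}$, find the set $G_F$ of Lemma~\ref{lem_step}.
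\item[2)] Delete from $X$ the points of all sets $F\setminus G_F$.
\item[3)] Replace $X$ by the set of integer points of $\conv X$.
\end{enumerate}
At the end it compares all points of $X$ and returns the least one.

\begin{theorem}\label{thm_upper}
For fixed $q\ge2$, the algorithm finds $x^*$ with
$$
O\bigl(n^92^n\log|K\cap\ZZ^n|\bigr)+2^{2^{O(n)}}
$$
calls to the oracle. Consequently, for $\rho\ge2$,
\begin{align*}
\varphi_q(n,\rho)&\le O(n^{10}2^n\log\rho)+2^{2^{O(n)}}\qquad(q\ge2),\\
\varphi_1(n,\rho)&\le O(n^{10}4^n\log\rho)+2^{2^{O(n)}}.
\end{align*}
\end{theorem}

\begin{proof}
The point $x^*$ is never deleted. By Lemmas~\ref{lem_faces} and~\ref{lem_step}, a phase costs $O(n^92^nL)$ calls. Let $X'\subseteq X$ be its result. Since $F$ is a face, the points of $X'\cap F$ are convex combinations of undeleted points of $F$. Hence $X'\cap F\subseteq G_F$.

Call a phase {\em exceptional} if alternative 1) of Lemma~\ref{lem_step} occurs in it. A face with $W(F)=\{0\}$ has at most $(2w+1)^n$ integer points. So in any other phase
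$$
|X'|\le2^n\bigl(2^{-L/2}|X|+(2w+1)^n\bigr)\le2^{-L/4}|X|.
$$
There are at most $4L^{-1}\log|K\cap\ZZ^n|$ such phases, which gives the first term.

To count the exceptional phases, consider the list of affine hulls of the principal faces. A principal face $F'$ of $\conv X'$ has an interior integer point, which lies in a principal face $F$ of $\conv X$. Hence $F'\subseteq F$. If $\aff F$ stays on the list, then $\aff F'=\aff F$ by the maximality of $F'$. Thus a subspace enters the list only when a subspace of larger dimension leaves it. Let $a_k$ be the number of entries of dimension $k$, including the initial ones. Then $a_k\le2^n(1+\sum_{j>k}a_j)$, so there are at most $(2^n+1)^{n+1}$ entries in all.

While a subspace stays on the list, its face $F$ only shrinks. So $W(F)$ only shrinks, and it takes at most $n$ nonzero values. While $W(F)$ is constant, each occurrence of alternative 1) removes one of at most $(2w+1)^n$ slices permanently. As $w=2^{2^{O(n)}}$, the exceptional phases and the final search together cost $2^{2^{O(n)}}$ calls.

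A ball of radius $\rho$ has at most $(2\rho+1)^n$ integer points, which gives the bound for $\varphi_q$. For $q=1$ we enumerate the residue of the minimum point, a device used with a larger modulus in \cite{DER}. For each $c\in\{0,1\}^n$, the function $x\mapsto f(c+2x)$ is discrete convic on the half-integer points of a ball. We minimize it over the integer points and take the best of the $2^n$ results.
\qed
\end{proof}

\section{The construction of safe points}\label{sec_block}

\begin{note}\label{note_three}
Let $D\subset\ZZ^n$ be discrete convex, and let $z,z+3d\in D$, $d\ne0$. If $z+2d\preceq z+d$, then $z+d$ guards $z$. Otherwise $z+2d$ guards $z+3d$. So at most $3^n$ points of $D$ have no guards, and changing one value at a time cannot give more than $3^n$ possible minima. We therefore work with safe points.
\end{note}

We begin with a simplex whose vertices are safe and are almost twice as numerous as the residue classes they use up. Fix $\Delta=2^{115}$ and consider the complete bipartite graph $K_{\Delta,\Delta}$. Take a coordinate $x_{e,v}$ for every edge $e$ and each of its ends $v$. Put
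$$
\Lambda=\Bigl\{x\in\ZZ^{2\Delta^2}:~\sum_{e,v}x_{e,v}=3,\quad\sum_{e\ni v}x_{e,v}\equiv0\!\!\pmod3\text{ for all }v\Bigr\}.
$$
This is a translate of a lattice $\Lambda_0$ of rank $k=2\Delta^2-1$. Two points of $\Lambda$ are {\em congruent} if their difference lies in $3\Lambda_0$.

Let $u_{e,v}$ be three times the unit vector of the coordinate $x_{e,v}$. For $e=vv'$ put $z_{e,v}=2u_{e,v}-u_{e,v'}$, and let $Z_0$ be the set of all $z_{e,v}$. Then $P=\conv Z_0$ is a simplex, and the barycentric coordinate of $x$ at $z_{e,v}$ is $(2x_{e,v}+x_{e,v'})/9$.

\begin{lemma}\label{lem_simplex}
Every face of $P$ has at most one point of $\Lambda$ in its interior, with two kinds of exceptions.
\begin{enumerate}
\item[\rm1)] The segment $[z_{e,v},z_{e,v'}]$ has exactly two, $u_{e,v}$ and $u_{e,v'}$.
\item[\rm2)] For adjacent edges $e=va$ and $e'=vb$, the tetrahedron with vertices $(z_1,z_2,z_3,z_4)=(z_{e,v},z_{e,a},z_{e',v},z_{e',b})$ has exactly four. Their barycentric coordinates are
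\begin{gather*}
p_1=\tfrac19(4,2,2,1),\qquad p_2=\tfrac19(1,5,2,1),\\
p_3=\tfrac19(2,1,4,2),\qquad p_4=\tfrac19(2,1,1,5).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in P\cap\Lambda$. The weights $\omega_e=x_{e,v}+x_{e,v'}$ are nonnegative integers with sum $3$, and $-\omega_e\le x_{e,v}\le2\omega_e$. The edges of positive weight are determined by the face whose interior contains $x$. They form a forest, since the graph has no triangles. Removing leaves one by one, we see that the weights determine every $x_{e,v}$ modulo $3$.

If there are three edges, all weights equal $1$. The face tells whether $x_{e,v}$ equals $-1$, equals $2$, or lies in $\{0,1\}$. So $x$ is unique.

If there is one edge, then $x_{e,v}\in\{-3,0,3,6\}$. This gives two vertices and the points in 1).

An isolated edge of the forest has weight divisible by $3$. So if there are two edges, they are adjacent, say $e=va$ and $e'=vb$. For $\omega_e=2$ and $\omega_{e'}=1$ we get $x_{e,a}\in\{0,3\}$ and $x_{e',b}=0$, which gives $p_1$ and $p_2$. Exchanging the weights gives $p_3$ and $p_4$.
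\qed
\end{proof}

Order $P\cap\Lambda$ by the face rule, making each group a single cell. In a tetrahedron we have
\begin{equation}\label{tetra}
\begin{aligned}
z_1&=3p_1-p_2-p_3,&\qquad z_2&=2p_2-p_3,\\
z_3&=3p_3-p_4-p_1,&\qquad z_4&=2p_4-p_1.
\end{aligned}
\end{equation}
So every cell is affinely independent, the preorder is pointed, and all points of $Z_0$ are safe. In a cell of kind 1), the only guard of $z_{e,v}$ is $u_{e,v}$. In a cell of kind 2), the only guard of $z_i$ is $p_i$, by \eqref{tetra}. In both cases the vectors from the vertices to their guards sum to zero, and every proper subset of them is linearly independent.

The points $z_{e,v}$ and $z_{e,v'}$ are congruent, and so are $u_{e,v}$ and $u_{e',v}$. Hence all the points $z_{e,v}$ and $u_{e,v}$ lie in at most $\Delta^2+2\Delta$ congruence classes. Choose one point in each of $t=3^k-\Delta^2-2\Delta$ other classes, and let $Z_1,\dots,Z_t$ be the resulting one-point sets. Put $Y=\Lambda\cap\conv(Z_0\cup\dots\cup Z_t)$. Let $\preceq_0$ be the above preorder, extended to $Y$ by the distance rule. For $i\ge1$, let $\preceq_i$ be the order on $Y$ given by the distance rule for $Z_i$.

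\begin{lemma}\label{lem_sep}
For $0\le i<j\le t$ there is a pointed linear order on $Y\times\{1,2\}$ in which no point of $(Z_i\times\{0\})\cup(Z_j\times\{3\})$ has a guard.
\end{lemma}

\begin{proof}
Let $Q$ be the convex hull of the latter set. We apply the distance and face rules to $Q$, so it suffices to order each group. If $i\ge1$, then $Q$ contains no point of $Y\times\{1,2\}$, because the points of $Z_i$ and $Z_j$ are not congruent.

Let $i=0$ and $Z_j=\{s\}$. Call the last coordinate the height. A nonempty group lies in the interior of the pyramid with apex $(s,3)$ over a face $G$ of $P$. A guard of $(z,0)$ must have height $1$, and its relation must use a point of height $2$. A guard of $(s,3)$ must have height $2$. So a group without points of height $2$ can be ordered lexicographically.

Otherwise the interior of $G$ contains a point $b\in\Lambda$ congruent to $s$. The shear $(x,h)\mapsto(x+h(b-s)/3,\,h)$ preserves $\Lambda\times\ZZ$, so for this group we may assume $s=b$. Then $(b,2)$ is its only point of height $2$, since another one would give three collinear points in the cell of $b$. The points of height $1$ are the points $(y,1)$ with $y$ in the cell of $b$ and
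\begin{equation}\label{dom}
3y>b\quad\text{in every barycentric coordinate of }G.
\end{equation}
Put those with $y\ne b$ first, then $(b,2)$, and then $(b,1)$. The group is affinely independent, so this order is pointed.

The point $(b,2)$ does not guard $(b,3)$, because $b$ is not in the convex hull of the other points of its cell. A point $(z,0)$ can be guarded only by $(b,1)$. Such a relation shows that $b$ guards $z$ in $P$, using only points that satisfy \eqref{dom}. By the choice of $s$, the point $b$ is neither a vertex nor a point $u_{e,v}$. Hence $G$ is a tetrahedron, and by symmetry $b=p_1$ or $b=p_2$. By \eqref{tetra}, the relation uses $y=p_2$ in the first case and $y=p_3$ in the second. Then \eqref{dom} fails, in the first coordinate ($3<4$) or in the second ($3<5$), respectively.
\qed
\end{proof}

We now merge the sets $Z_0,\dots,Z_t$ into one order. To do so we label them by additional coordinates, which use almost all of their own residue classes.

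\begin{lemma}\label{lem_block}
There exist $m$, a finite discrete convex set $D\subset\ZZ^m$ with a pointed preorder, and disjoint nonempty sets $S,Z^+,Z^-\subset D$ with the following properties.
\begin{enumerate}
\item[\rm1)] $|Z^+|=|Z^-|$ and $3^m\le|S|+|Z^+|+3|Z^+|/\Delta$.
\item[\rm2)] Every point of the three sets is safe and forms a cell by itself. The points of $S$ have no guards. A point of $Z^+\cup Z^-$ has fewer than $2\Delta$ guards, and they lie in distinct cells.
\item[\rm3)] A cell containing such a guard lies in the interior of a segment or a tetrahedron, whose vertices are the points of $Z^+\cup Z^-$ guarded in this cell. Half of them are in $Z^+$. The vectors from the vertices to their guards sum to zero, and every proper subset of them is linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose a small $\eta>0$ and then a large integer $\mu$. Take $H=2^{t+1}\mu$ new coordinates. Give each coordinate $c$ a {\em type} $(\sigma_0(c),\dots,\sigma_t(c))\in\{\pm1\}^{t+1}$, using every type $\mu$ times.

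Let $\Sigma_i$ be the set of vectors $s$ with $s_c\in\{-1,1,3\sigma_i(c)\}$ for all $c$, such that within every type each of the three values has frequency within $\eta$ of $1/3$. These sets are disjoint and have a common size $\xi$. By the law of large numbers, $\xi/3^H\to1$ as $\mu\to\infty$.

Identify $(2\ZZ+1)^H\times\Lambda$ affinely with $\ZZ^m$, $m=H+k$, and put
$$
D=\{\pm1,\pm3\}^H\times Y,\qquad S=\bigcup_{i\ge1}\Sigma_i\times Z_i,\qquad Z^+\cup Z^-=\Sigma_0\times Z_0 .
$$
The sign of $(s,z_{e,v})$ is given by the side of the graph that contains $v$. The right-hand side in 1) equals $(3^k+\Delta)\xi$, so 1) holds for large $\mu$.

Apply the face rule to the projection of $D$ to the cube $[-3,3]^H$, and fix a face $G$ of this cube. For a point $(a,y)$ of its group, $a_c=\pm1$ in every coordinate that is free on $G$. So the vectors $a$ are vertices of a smaller cube. A preorder on the group is therefore pointed as soon as it is pointed on every fiber $\{a\}\times Y$.

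Let $I=\{i:\Sigma_i\cap G\ne\emptyset\}$. Call a coordinate $c$ {\em split} if the signs $\sigma_j(c)$, $j\in I$, are not all equal. Every split coordinate is free on $G$. Order the group first by the linear function
$$
\ell(a)=-\sum_c\chi(c)a_c,\qquad\text{where }\chi(c)=\sum_{j\in I}\sigma_j(c).
$$
Ties will be broken below.

Suppose that $(a,y)$ guards $(s,z)\in\Sigma_i\times Z_i$. Then $s\in G$, so $i\in I$. In a free coordinate $c$, every term on the right of \eqref{rel} is zero or has the sign of $-a_c$. Hence $a_c$ is the sign of $s_c$. Let $U$ be the set of free coordinates with $|s_c|=3$. Then $a-s$ equals $-2\sigma_i(c)$ on $U$ and vanishes elsewhere, and the first components of all points of the relation agree with $a$ outside $U$. Applying $\ell$ to the relation gives
\begin{equation}\label{slope}
\sum_{c\in U}\chi(c)\sigma_i(c)\le0 .
\end{equation}
A coordinate of $U$ that is not split contributes $|I|>0$ to this sum. Of every split type, $U$ contains between $(1/3-\eta)\mu$ and $(1/3+\eta)\mu$ coordinates.

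{\em Case $|I|=0$ or $|I|\ge3$.} Break the ties lexicographically. For $I=\emptyset$ there is nothing to guard. Let $|I|\ge3$. The mean of $\chi\sigma_i$ over all types is $1$, so its sum over the split types is
$$
2^{t+1}\bigl(1-|I|\,2^{1-|I|}\bigr)\ge2^{t-1}.
$$
For small $\eta$ this contradicts \eqref{slope}. So the group contains no guards.

{\em Case $I=\{i\}$.} In each level set of $\ell$, list the fibers one after another and order each by $\preceq_i$. By \eqref{slope}, $U=\emptyset$. So $a=s$, and the relation is a relation for $z$ in $\preceq_i$.

{\em Case $I=\{i,j\}$.} By \eqref{slope}, $U$ contains only split coordinates. Let $\tau(a)$ be the fraction of split coordinates with $a_c=\sigma_j(c)$. Say that $a$ has {\em height} $h\in\{1,2\}$ if $|\tau(a)-h/3|\le\eta$. Take the order of Lemma~\ref{lem_sep}, reflected if necessary so that $Z_i$ is at height $0$ and $Z_j$ at height $3$.

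In each level set of $\ell$, put first the points $(a,y)$ that have a height $h$, ordered as the points $(y,h)$ are. Break ties by decreasing $|\tau(a)-1/2|$, and then arbitrarily. Put the other points after them, lexicographically. This rule is symmetric in $i$ and $j$, so it suffices to exclude a relation with $s\in\Sigma_i$.

In such a relation $a$ has height $1$, so each point $(a',y')$ on its right-hand side has a height $h'$. Let $\omega$ be the fraction of $U$ on which $a'$ differs from $a$. Each of these differences increases $\tau$, and $U$ makes up $1/3+O(\eta)$ of the split coordinates. Hence $\omega=h'-1+O(\eta)$. Also $(y',h')\ne(y,1)$, since otherwise $\tau(a)<\tau(a')<1/2$ and $(a',y')$ would come after $(a,y)$. So $(y',h')$ strictly precedes $(y,1)$. Averaging the relation over the coordinates in $U$, we find that $(y-z,1)$ is a positive combination of the vectors $(y'-y,\omega)$.

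By Lemma~\ref{lem_sep}, the vectors $(y'-y,h'-1)$ with $(y',h')\prec(y,1)$ generate a pointed cone that does not contain $(y-z,1)$. So some linear function is negative on all of them and positive on $(y-z,1)$. Only finitely many such functions are needed, and they do not depend on $\eta$ or $\mu$. For small $\eta$ the function remains negative on the vectors $(y'-y,\omega)$, a contradiction.

A point of $\Sigma_i\times Z_i$ itself lies in a group with $I=\{i\}$. Thus its cell and its relations are exactly those of $\preceq_i$ in its own fiber. An edge of the graph is adjacent to $2\Delta-2$ others, so 2) and 3) follow from the description of $\preceq_0$.
\qed
\end{proof}

\section{The lower bounds}\label{sec_lower}

In a power of the above construction, one cell may guard exponentially many safe points. We remove this defect and keep an exponential gain over $3^n$.

\begin{lemma}\label{lem_power}
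There are constants $\delta>0$ and $N_0$ such that for every large multiple $N$ of $N_0$ there exist a pointed preorder on $D^N$ and a set $Z\subset D^N$ with the following properties.
\begin{enumerate}
\item[\rm1)] $|Z|\ge(3+2\delta)^{mN}$. Every point of $Z$ is safe and forms a cell by itself.
\item[\rm2)] Let a cell $C$ contain a guard of a point of $Z$. Then all points of $Z$ guarded in $C$ belong to a set $Z_C\subseteq Z$ with $|Z_C|\le4$. There are affine functions $\lambda_z$, $z\in Z_C$, such that $\lambda_z(z)=1$, $\lambda_z=0$ on $Z_C\setminus\{z\}$, and $0<\lambda_z<1$ on $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compare points of $D^N$ by their first components, in case of a tie by their second components, and so on. This preorder is pointed, and its cells are products of cells. Call an element of $(S\cup Z^+\cup Z^-)^N$ a {\em word}.

Consider a relation for a word $z$ at a point $y$. In the first component, either $y_1=z_1$ and all terms vanish by pointedness, or $y_1$ guards $z_1$. In both cases the first components of all points of the relation lie in the cell of $y_1$. The same argument then applies to the second component, and so on. Hence every word is safe.

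Say that a word $z$ {\em belongs} to a cell $C=C_1\times\dots\times C_N\ne\{z\}$ if every $C_l$ either equals $\{z_l\}$ or contains a guard of $z_l$. We have shown that a word has guards only in the cells to which it belongs, and that it has one possible guard $y$ in each. Let $J(C)$ be the set of positions with $|C_l|>1$.

Suppose that a linear function is positive on the vectors $y-z$ of all words under consideration that belong to $C$. Refining $C$ by this function destroys all their relations in $C$. We say that $C$ can be {\em cleared}.

Put $A=|S|+|Z^+|$, $B=|Z^+|$, $N_0=\Delta A$ and $a=NB/N_0$. Let $V$ be the set of words with exactly $\Delta a$ letters in $Z^+\cup Z^-$, of which exactly $a$ are in $Z^-$. The number $\Delta a=NB/A$ is the index of the largest term in the binomial expansion of $(B+|S|)^N$. By Lemma~\ref{lem_block}, $3^{mN}\le A^Ne^{3a}$. Therefore
\begin{equation}\label{words}
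|V|=\binom N{\Delta a}B^{\Delta a}|S|^{N-\Delta a}\binom{\Delta a}a\ge\frac{A^N\Delta^a}{N+1}\ge\frac{3^{mN}(\Delta/e^3)^a}{N+1}.
\end{equation}

All words of $V$ that belong to a cell $C$ agree outside $J(C)$. So they have the same number of letters from $Z^-$ in $J(C)$. Call $C$ {\em balanced} if this number is $|J(C)|/2$. By property 3) of Lemma~\ref{lem_block}, for each $l\in J(C)$ there is a linear function equal to $\pm1$ on $y_l-z_l$ for $z_l\in Z^\pm$. If $C$ is not balanced, the sum of these functions, or its negative, clears $C$.

A balanced cell has $|J(C)|\le2a$. For a given word of $V$ there are at most $2^a(e\Delta)^a$ choices of $J(C)$, and at most $(2\Delta)^{2a}$ choices of the factors. So the word belongs to at most $(8e\Delta^3)^a$ balanced cells, and at most $16^a$ words belong to each of them. Call a cell {\em simple} if it has no factor of size four. The word belongs to at most $(2e\Delta)^a$ simple balanced cells, and at most $4^a$ words belong to each of them.

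Select every word of $V$ independently with probability $p=\Delta^{-4a/5}$. Discard a selected word if it shares a balanced cell with four other selected words, or a simple balanced cell with two others. The conditional probability of being discarded is at most
\begin{multline*}
(8e\Delta^3)^a(16^ap)^4+(2e\Delta)^a(4^ap)^2=\\
=\bigl(2^{19}e\Delta^{-1/5}\bigr)^a+\bigl(32e\Delta^{-3/5}\bigr)^a<\frac12 .
\end{multline*}
So for some selection the set $Z$ of remaining words satisfies, by \eqref{words},
$$
|Z|\ge\frac{p|V|}2\ge\frac{3^{mN}(2^{23}/e^3)^a}{2N+2}.
$$
As $a$ is proportional to $N$, this gives the bound in 1).

Clear every cell that can be cleared for the words of $Z$, and consider a remaining cell $C$ to which some word of $Z$ belongs. It is balanced. Take a position $l$ with $|C_l|$ largest. At most $|C_l|\le4$ words of $Z$ belong to $C$; let $Z_C$ be their set. Their letters at position $l$ are vertices of the segment or tetrahedron around $C_l$. If some vertex did not occur, the distinct vectors $y_l-z_l$ would be linearly independent, and $C$ could be cleared. So each vertex occurs exactly once. Define $\lambda_z(y)$ as the barycentric coordinate of $y_l$ at $z_l$, extended affinely to the whole space.
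\qed
\end{proof}

It remains to hide a binary search over each point of $Z$, as is done in the lower bounds of \cite{BO,JOGO}. The new feature is that the searches must be compatible with the ties.

\begin{theorem}\label{thm_lower}
There is $\delta>0$ such that for all sufficiently large $n$ and all $\rho\ge n$,
$$
\varphi_1(n,\rho)\ge(3+\delta)^n\log\rho,\qquad\varphi_q(n,\rho)=\Omega(2^n\log\rho)\quad(q\ge2).
$$
Both bounds also hold for randomized algorithms with success probability at least $2/3$.
\end{theorem}

\begin{proof}
Let $q=1$. Apply Lemma~\ref{lem_power} with the largest admissible $N$ such that $mN<n$, and put $R=\lfloor\rho/2\rfloor$. The set $D^N$ has radius $O(\sqrt n)$. So the discrete convex set $D^N\times\{1,\dots,R\}$, padded with zero coordinates, lies in $B_\rho$. All orders below are extended from it to $B_\rho\cap\ZZ^n$ by the distance rule.

For a cell $C=\{z\}$ with $z\in Z$, put $Z_C=\{z\}$ and $\lambda_z=1$. For the other cells without guards, put $Z_C=\emptyset$. Given $g\in\{1,\dots,R\}^Z$, define
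$$
r_g(y,h)=h-\sum_{z\in Z_C}\lambda_z(y)g_z\qquad(y\in C).
$$
Order the points $(y,h)$ by the cell of $y$, then by $|r_g|$, and then lexicographically. This order is pointed, because it is pointed on each line $y=\mathrm{const}$ and the preorder on $D^N$ is pointed. Let $f_g$ be its rank function.

Fix $z\in Z$. Over every cell with $z\in Z_C$, reorder the points with $r_g=0$ by decreasing $\lambda_z(y)$. The order stays pointed. We claim that now $(z,g_z)$ has no guards.

Indeed, project a relation at $(y,h)$ to $D^N$. Since $z$ is safe, all its points lie over one cell $C$, and $z\in Z_C$. The formula for $r_g$ over $C$ is affine and vanishes at $(z,g_z)$. Applying it to the relation gives $r=\sum_i\alpha_i(r_i-r)$, where $r=r_g(y,h)$ and $|r_i|\le|r|$. This forces $r=0$ and all $r_i=0$. If $C=\{z\}$, then $(y,h)=(z,g_z)$, which is excluded. Otherwise, applying $\lambda_z$ to the relation gives $\lambda_z(y)-1\ge0$, contrary to Lemma~\ref{lem_power}.

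Move $(z,g_z)$ to the first place. By Lemmas~\ref{lem_pointed} and~\ref{lem_rules}, we obtain a discrete convic function $f_{g,z}$ whose only minimum point is $(z,g_z)$. Say that a point $(y,h)$ with $y\in C$ {\em hits} $z$ if $z\in Z_C$ and $r_g(y,h)=0$. A comparison has the same result for $f_g$ and $f_{g,z}$ unless one of its two points hits $z$.

Consider an algorithm that makes at most $\varphi$ calls. Fix its random choices so that it succeeds on $f_{g,z}$ for at least $2/3$ of the pairs $(g,z)$, and run it on $f_g$. If $z$ is not hit, the run on $f_{g,z}$ is the same, and its output is correct for at most one such $z$. So on average at least $\frac23|Z|-1\ge\frac12|Z|$ points of $Z$ are hit. Hence for at least a quarter of the vectors $g$, at least $|Z|/3$ points are hit.

Each equality $r_g(y,h)=0$ is a linear equation in at most four unknowns $g_z$, with nonzero coefficients at all the points it hits. So such a vector $g$ satisfies at least $|Z|/12$ independent equations given by queried points. The system of satisfied equations is determined by the $\varphi$ answers and by a subset of the $2\varphi$ queried points. Therefore
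$$
\tfrac14R^{|Z|}\le2^{3\varphi}R^{11|Z|/12},\qquad\text{that is,}\qquad\varphi\ge\frac{|Z|\log R-24}{36}.
$$
Since $|Z|\ge(3+2\delta)^{n-O(1)}$, the first bound follows.

For $q\ge2$, take $Z=\{0,1\}^{n-1}$ and the grid points $(y,h)$ of the box $[0,1]^{n-1}\times[1,R]$. To define $f_g$, list the points with $y\notin Z$ lexicographically. Then list the lines over the vertices $z\in Z$ one after another, each ordered by $|h-g_z|$. To define $f_{g,z}$, move $(z,g_z)$ to the place just before the first of these lines. The lines are edges of the box, so both orders are pointed. They differ only in comparisons that involve $(z,g_z)$, which is the least integer point for $f_{g,z}$. The same count applies with $|Z|=2^{n-1}$.
\qed
\end{proof}

\end{document}
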